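\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\setlist{itemsep=0mm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{algor}[thm]{Algorithm}

\newcommand{\pk}{\operatorname{peak}}
\newcommand{\of}{{:}}

\title{A short proof of Kim's completeness theorem for distributed\\
theorem proving in order-sorted first-order logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kim gave a resolution procedure for order-sorted first-order logic without equality in which agents on a signature tree report to one another only in their common language. He showed by interpolation that it proves exactly those queries of the deciding agent that follow from the combined knowledge base. We give a direct proof in the same setting: the sorts form a finite lattice and all but the least are inhabited, sort predicates serve only to describe the signature, and the un-Skolemization of reports does not fail. The proof applies to every fair run. It orders the predicate symbols by their position in the tree and builds a countermodel by a single recursion. It does not invoke interpolation, compactness, the Herbrand theorem, or the completeness of resolution. The only quoted result is the correctness of order-sorted unification.
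\end{abstract}

\section{Introduction}
\label{sec:intro}
In distributed theorem proving, a theory is divided among several agents, and one of them has to decide whether a query follows from the whole. If neighboring agents may exchange only formulae in the language they share, a consequence may be lost on the way. McIlraith and Amir~\cite{mcilraith2001,amir2005} gave complete message-passing algorithms for first-order theories arranged in suitable trees, and Keisler and Keisler~\cite{keisler2012} studied the question for general directed networks. Both lines of work rest on Craig interpolation; see~\cite{wernhard2026} for a recent survey of interpolation in automated reasoning.

Order-Sorted First-Order Logic (OSFOL) lets variables range over a hierarchy of sorts and handles that hierarchy inside unification~\cite{walther1988,frisch1991}. Kim~\cite{kim2016} introduced a report procedure for OSFOL. Each agent applies resolution, removes unshared function symbols by a sorted form of McCune's un-Skolemization~\cite{mccune1988}, and sends the result toward the deciding agent. His main result~\cite[Theorem~3.8]{kim2016} is that, on a signature tree and under the assumptions listed in the abstract, the procedure succeeds exactly when the query follows from the combined knowledge base. The proof combines Slagle's ground interpolation theorem~\cite{slagle1970} with the sorted Herbrand and lifting theorems to obtain an interpolation theorem for sorted resolution. It then settles the case of two agents, removes agents one at a time, and appeals to the refutation-completeness of sorted resolution.

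We prove the same theorem from two elementary observations. First, un-Skolemizing a report and Skolemizing it again merely renames function symbols, so we may reason as if clauses were forwarded unchanged. Second, if predicate symbols are ranked by how close to the deciding agent they can travel, then any two clauses with a common deepest predicate symbol meet at one agent. These are the only pairs that the usual model construction for resolution needs to resolve. That construction can therefore be run once, for the whole network. The resulting argument is little longer than a proof of the one-agent case, which is only one of the results that the interpolation proof takes as input.

The ingredients are classical. The model construction and its lifting step go back to Robinson~\cite{robinson1965}, and we use the form familiar from Bachmair and Ganzinger~\cite{bachmair2001}. Collecting clauses according to their greatest symbol is the idea of Davis--Putnam and directional resolution~\cite{davis1960,dechter1994}. Schlicht and Stuckenschmidt~\cite{schlicht2008} use such an allocation to distribute resolution for the description logic $\mathcal{ALC}$. The connection between trees of partitions and symbol orderings appears in~\cite{amir2005,maccartney2003}. Our contribution is to show that these ideas prove Kim's theorem directly, with its sorts and its restricted messages.

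Section~\ref{sec:prelim} fixes notation for OSFOL and for signature trees. Section~\ref{sec:report} recalls the procedure and proves the theorem. Section~\ref{sec:conclusion} comments on the hypotheses.

\section{Preliminaries}
\label{sec:prelim}
The setting is that of~\cite[Section~2]{kim2016}. There is no built-in equality, and constants count as function symbols.

\subsection{Syntax}
An \emph{order-sorted signature} $\Sigma$ has a finite lattice of sorts $(S,\preceq)$ with extreme elements $\top$ and $\bot$, predicate symbols with declared argument sorts, and function symbols with declared argument and result sorts. We write $x\of s$ for a variable of sort $s$. The sort $[t]$ of a non-variable term $t$ is the result sort of its head symbol. All terms and atoms are \emph{well-sorted}: an argument place declared with sort $s$ holds a term $t$ with $[t]\preceq s$. No term has sort $\bot$, and for every $s\neq\bot$ there is a ground term $t$ with $[t]\preceq s$.

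A \emph{clause} is a finite set of literals, read as the universal closure of their disjunction. Clauses that differ only by a sort-preserving renaming of variables are identified. The empty clause is $\square$, and $P(C)$ is the set of predicate symbols of a clause $C$. A \emph{$\Sigma$-substitution} $\theta$ satisfies $[x\theta]\preceq[x]$ for every variable $x$. A \emph{ground instance} of $C$ is a variable-free clause $C\theta$ with $\theta$ a $\Sigma$-substitution.

\subsection{Semantics}
\label{sec:semantics}
A \emph{$\Sigma$-structure} $M$ assigns a set $M_s$ to each sort $s$, with $M_\bot=\emptyset$ and $M_s\subseteq M_{s'}$ for $s\preceq s'$, and interprets the symbols according to their declarations. We write $\models_\Sigma$ for consequence over these structures.

In a \emph{term structure}, $M_s$ is the set of ground terms $t$ with $[t]\preceq s$, and function symbols act by forming terms. Every assignment of truth values to the ground atoms defines a term structure. Its variable assignments are the ground $\Sigma$-substitutions, so it satisfies a clause iff all ground instances of that clause are true.

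In~\cite{kim2016} the hierarchy and the declarations are also written as definite clauses on \emph{sort predicates}, where the predicate $s$ denotes $M_s$. These clauses are the \emph{sort module} and the facts $s(f(\bar x))$ that accompany Skolem symbols. They serve only to determine the $\Sigma$-substitutions: for a ground term $t$ they entail $s(t)$ exactly when $[t]\preceq s$. They hold in every term structure, because a definite program that entails the body of a ground instance of one of its rules also entails the head. We leave them in the background, and our atoms and clauses contain no sort predicates.

\subsection{Resolution procedure}
\label{sec:resolution}
Order-sorted unification is ordinary unification with two changes. A variable $x\of s$ may be bound to a non-variable term $t$ only if $[t]\preceq s$. Two variables are unified by binding both to a variable whose sort is the greatest lower bound of their sorts, provided that this is not $\bot$.

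\begin{thm}[Walther~\cite{walther1988}]
\label{thm:mgu}
Suppose that a $\Sigma$-substitution $\theta$ unifies a finite set of atoms. Then order-sorted unification returns a unifying $\Sigma$-substitution $\sigma$, the \emph{$\Sigma$-mgu}. Moreover, there is a $\Sigma$-substitution $\tau$ such that $x\theta=x\sigma\tau$ for all variables $x$ other than the fresh ones introduced by the algorithm.
\end{thm}

Let $C_1$ and $C_2$ be clauses with their variables renamed apart. Let $m\subseteq C_1$ and $n\subseteq C_2$ be nonempty sets of positive and negative literals, respectively. If the atoms of $m\cup n$ have a $\Sigma$-mgu $\sigma$, then
\[
(C_1\setminus m)\sigma\cup(C_2\setminus n)\sigma
\]
is a \emph{resolvent} of $C_1$ and $C_2$. A \emph{factor} of a clause is its image under a $\Sigma$-mgu of two of its literals. Both rules are sound, since $\Sigma$-substitutions respect sorts and no variable ranges over an empty set.

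\subsection{Signature trees}
\label{sec:trees}
Let $(V,E)$ be a finite tree of \emph{agents} whose edges point toward a root $D$, the \emph{decider}. If $(u,v)\in E$, then $u$ is an \emph{immediate predecessor} of $v$. Each agent $a$ has a signature $L(a)$, with set of predicate symbols $P(a)$, and a \emph{knowledge base} $K(a)$ of clauses over $L(a)$. All agents share the sort hierarchy, and $\Sigma$ is the union of their signatures. Put
\[
l(u,v)=L(u)\cap L(v),\qquad P(u,v)=P(u)\cap P(v),\qquad K(V)=\bigcup_{a\in V}K(a).
\]

The tree is a \emph{signature tree} if it has the \emph{peak property}~\cite{keisler2012,kim2016}. We need this property only for single symbols, where it reads as follows.
\begin{enumerate}[(P1)]
\item Every symbol $\xi$ has an agent $\pk(\xi)$ such that, whenever $\xi\in L(a)$, the path from $a$ to $D$ passes through $\pk(\xi)$, and all agents from $a$ to $\pk(\xi)$ inclusive have $\xi$ in their signatures.
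\end{enumerate}
Let $T_u$ be the subtree rooted at $u$, including $u$. For each edge $(u,v)$ we obtain:
\begin{enumerate}[(P1),start=2]
\item A symbol that belongs to the signature of an agent in $T_u$ and to that of an agent outside $T_u$ belongs to $l(u,v)$.
\end{enumerate}
Indeed, the path from the second agent to $D$ avoids $T_u$. Hence the peak of the symbol is outside $T_u$, and the path from the first agent to the peak uses the edge $(u,v)$.

\section{The OSFOL report procedure and its completeness}
\label{sec:report}
A \emph{query} is a sentence $Q$ over $L(D)$. As in~\cite{kim2016}, $\neg Q$ is given as a set of clauses over $L(D)$. Put $K_0(D)=K(D)\cup\neg Q$, and $K_0(a)=K(a)$ for $a\neq D$. During a run, agent $a$ \emph{holds} a growing set $K'(a)$ of clauses. The following two algorithms restate Algorithms~3.1, 3.3 and~3.4 of~\cite{kim2016}.

\begin{algor}[Report along an edge $(u,v)$: OSFOL-SEND and OSFOL-RECV]
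\label{alg:send}
\leavevmode
\begin{enumerate}[(1)]
\item Agent $u$ selects all $C\in K'(u)$ with $P(C)\subseteq P(u,v)$. Call a function symbol \emph{private} if it is not in $l(u,v)$. Selected clauses without private symbols are sent as they are.
\item The other selected clauses are divided into the smallest blocks such that no private symbol occurs in two blocks. The variables of each clause are renamed so that, within a block, each private symbol $f$ occurs only as one term $f(\bar x_f)$, the list $\bar x_f$ consists of distinct variables, and these lists form a chain under set inclusion. If this does not succeed, the report \emph{fails}.
\item Each $f(\bar x_f)$ is replaced by a new variable $y_f$ of the result sort of $f$. Each block is sent under one quantifier prefix, in which the original variables are universal and those preceding $\exists y_f$ are exactly the members of $\bar x_f$.
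\item Agent $v$ Skolemizes what it receives, using symbols that have not been used before, and adds the resulting clauses to $K'(v)$.
\end{enumerate}
\end{algor}

Steps (2) and (3) are the \emph{un-Skolemization}. We keep the signatures $L(a)$ fixed, and call the symbols introduced in step~(4) \emph{new}. Step~(4) turns $y_f$ into a new symbol applied to the variables $\bar x_f$. Thus the net effect of a report that does not fail is:
\begin{enumerate}[(R)]
\item[(R)] Agent $v$ obtains the selected clauses, with each private symbol $f$ replaced throughout by its own new symbol $f'$ of the same result sort, possibly with a fixed reordering of the arguments.
\end{enumerate}

\begin{algor}[OSFOL-REPORT]
\label{alg:report}
Start with $K'(a)=K_0(a)$ for every agent $a$. Each agent adds resolvents and factors of the clauses it holds, and each agent $u\neq D$ reports along its outgoing edge by Algorithm~\ref{alg:send}. The run \emph{succeeds} if $\square$ ever enters $K'(D)$.
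\end{algor}

Call a run \emph{fair} if every resolvent of clauses held by an agent is eventually held by that agent, and every clause held by an agent $u\neq D$ is present at some report of $u$. For this definition we let runs continue after success. In~\cite{kim2016} each agent receives its reports, saturates its clauses under resolution, and then reports in turn. This schedule is fair, with saturation counted as one possibly infinite step. So is the schedule in which all agents repeatedly add one level of resolvents and report, whose steps are finite for finite knowledge bases.

\medskip
\noindent\emph{Remarks.} We have made three conventions of~\cite{kim2016} explicit. The theorem is false if any of them is dropped.
\begin{enumerate}[(a)]
\item Kim assumes that the functions in every report are \emph{acceptable} for un-Skolemization, and uses this to conclude that the report is delivered~\cite[proof of Theorem~3.7]{kim2016}. We state the assumption in that form: no report fails. His conditions on single clauses would not suffice by themselves. They hold for $p(f(x\of s))$ and $q(f(y\of s'))$ with $f$ private and $s'\prec s$. Yet step~(2) fails on this pair, and the receiver never learns $\exists z\,p(z)$.
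\item Kim displays the prefix in front of each clause of a block, but treats the original block as the Skolemization of the result. The existential variables are therefore shared within a block. Otherwise a report of $p(c)$ and $q(c)$, with $c$ private, would lose $\exists x\,(p(x)\wedge q(x))$.
\item Sort predicates only describe the signature. With arbitrary sort literals, even a single agent is incomplete. If $c$ is declared with sort $\top$ and $s\prec\top$, then the clauses $s(c)$, $p(x\of s)$, $\neg p(c)$ have no model and no resolvent.
\end{enumerate}

As an example, take a path $u\to v\to D$, sorts $\mathsf W\prec\mathsf A$ of wolves and animals, a constant $w$ of sort $\mathsf W$, and a function symbol $f$ from $\mathsf A$ to $\mathsf A$ known only to $u$. Let $K(D)=\emptyset$, $Q=\mathit{carnivore}(w)$, and
\begin{align*}
K(u)&=\{\mathit{hunts}(x\of\mathsf W),\ \ \neg\mathit{hunts}(y\of\mathsf A)\vee\mathit{eats}(y\of\mathsf A,f(y\of\mathsf A))\},\\
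K(v)&=\{\neg\mathit{eats}(y\of\mathsf A,z\of\mathsf A)\vee\mathit{carnivore}(y\of\mathsf A)\}.
\end{align*}
Give each agent just the predicate symbols of its initial clauses. Agent $u$ resolves on $\mathit{hunts}$ and reports $\forall x\of\mathsf W\,\exists z\of\mathsf A\,\mathit{eats}(x,z)$. Agent $v$ stores $\mathit{eats}(x\of\mathsf W,f'(x\of\mathsf W))$, resolves on $\mathit{eats}$, and reports $\mathit{carnivore}(x\of\mathsf W)$. The decider resolves on $\mathit{carnivore}$ and obtains $\square$. Reporting has only renamed $f$, and each predicate symbol has been resolved upon at its peak. The two lemmas below express these features in general.

\medskip
Let $(N(a))_{a\in V}$ be the least family of sets of clauses such that
\begin{itemize}
\item $N(a)$ contains $K_0(a)$ and is closed under taking resolvents;
\item if $(u,v)\in E$, $C\in N(u)$, and $P(C)\subseteq P(u,v)$, then $C\in N(v)$.
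\end{itemize}
These are the clauses that the agents would derive if they forwarded clauses unchanged. By construction, the predicate symbols of $N(a)$ lie in $P(a)$, and every symbol of $N(a)$ belongs to the signature of an agent in $T_a$.

A \emph{$v$-copy} of a set of clauses is obtained by replacing the function symbols outside $L(v)$ by distinct new symbols, in the manner of (R). The unification algorithm inspects only the equality of head symbols, the occurrences of variables, and the sorts of terms. The replacement preserves all three, so it carries resolution derivations to resolution derivations.

\begin{lem}
\label{lem:copy}
Consider a fair run on a signature tree in which no report fails. For every agent $v$ and every finite $X\subseteq N(v)$, agent $v$ eventually holds a $v$-copy of $X$.
\end{lem}
\begin{proof}
We use induction on the size of $T_v$. The set $X$ is derived in finitely many resolution steps from $K_0(v)$ and finite sets $X_u\subseteq N(u)$, where $u$ ranges over the immediate predecessors of $v$ and the predicate symbols of $X_u$ lie in $P(u,v)$. By induction, $u$ eventually holds a $u$-copy of $X_u$, and by fairness a single report selects this entire copy. By (R), agent $v$ then holds $X_u$ with its function symbols outside $l(u,v)$ replaced by distinct new symbols. By (P2), the replaced symbols occur neither in $L(v)$ nor in any $X_{u'}$ with $u'\neq u$. The replacements therefore combine, and $v$ holds a $v$-copy of $K_0(v)\cup\bigcup_u X_u$. By fairness it carries out the corresponding copy of the derivation of $X$.
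\end{proof}

The \emph{depth} of a predicate symbol $p$ is the distance from $\pk(p)$ to $D$. Put $N=\bigcup_{a\in V}N(a)$.

\begin{lem}
\label{lem:meet}
On a signature tree, if $C\in N$ and $p$ has maximum depth in $P(C)$, then $C\in N(\pk(p))$.
\end{lem}
\begin{proof}
Let $C\in N(a)$, so that $P(C)\subseteq P(a)$. By (P1), the peaks of the symbols in $P(C)$ all lie on the path from $a$ to $D$, and $\pk(p)$ is the first of them. By (P1) again, every agent from $a$ to $\pk(p)$ has all of $P(C)$ in its signature. Hence $C$ is forwarded as far as $\pk(p)$.
\end{proof}

We can now prove the main theorem. The conventions on sorts of Section~\ref{sec:prelim} remain in force.

\begin{thm}[{Kim~\cite[Theorem~3.8]{kim2016}}]
\label{thm:main}
Let $(K(a))_{a\in V}$ be knowledge bases over a signature tree with decider $D$, and let $Q$ be a query over $L(D)$. Consider any fair run of Algorithm~\ref{alg:report} in which no report fails. Then $K(V)\models_\Sigma Q$ iff the run succeeds.
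\end{thm}
\begin{proof}
$(\Leftarrow)$ Suppose that $K(V)\cup\neg Q$ has a model. Whenever a report replaces $f$ by $f'$, interpret $f'$ by the function that interprets $f$, restricted to the sorts of $\bar x_f$ and with the arguments reordered accordingly. By (R) and the soundness of the two inference rules, every clause ever held is true in the expanded model. So $\square$ is never held.

$(\Rightarrow)$ Suppose that the run does not succeed. Lemma~\ref{lem:copy} shows that $\square\notin N(D)$. Since $\square$ is forwarded along every edge, $\square\notin N$. Let $H$ be the set of all ground instances over $\Sigma$ of the clauses in $N$. Then $\square\notin H$. We assign truth values to the ground atoms so that all of $H$ is true. The resulting term structure satisfies $N\supseteq K(V)\cup\neg Q$, which gives $K(V)\not\models_\Sigma Q$.

Well-order the ground atoms so that those with predicate symbols of smaller depth come first. Define their truth values by recursion:
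\begin{center}
$A$ is true iff $H$ contains a clause $B\cup\{A\}$ such that all atoms of $B$ precede $A$ and $B$ is false.
\end{center}
Here $B$ may be empty, in which case it is false.

Suppose that some clause in $H$ is false, and choose one whose greatest atom $A$ is as small as possible. Being false, it does not contain both $A$ and $\neg A$. If it contained $A$, the definition would make $A$ true, and the clause with it. So it contains $\neg A$, and $A$ is true. Thus $H$ contains clauses
\[
B_1\cup\{A\}\qquad\text{and}\qquad B_2\cup\{\neg A\},
\]
where $B_1$ and $B_2$ are false and all their atoms precede $A$.

Write these two clauses as $C_1\theta$ and $C_2\theta$, where $C_1,C_2\in N$ have their variables renamed apart. The predicate symbol $p$ of $A$ has maximum depth in both $P(C_1)$ and $P(C_2)$. By Lemma~\ref{lem:meet}, both $C_1$ and $C_2$ lie in $N(\pk(p))$.

Let $m\subseteq C_1$ and $n\subseteq C_2$ consist of all the literals that $\theta$ sends to $A$ and to $\neg A$, respectively. By Theorem~\ref{thm:mgu}, their atoms have a $\Sigma$-mgu $\sigma$, and $\theta$ agrees with $\sigma\tau$ on the variables of $C_1$ and $C_2$ for some $\Sigma$-substitution $\tau$. The resolvent $C=(C_1\setminus m)\sigma\cup(C_2\setminus n)\sigma$ lies in $N(\pk(p))$, so
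\[
C\tau=B_1\cup B_2\in H.
\]
This clause is false, it is nonempty because $\square\notin H$, and all its atoms precede $A$. This contradicts the choice of $A$.
\end{proof}

\section{Concluding remarks}
\label{sec:conclusion}
The peak property enters the proof twice. For function symbols, it ensures that renamings made in different subtrees are compatible (Lemma~\ref{lem:copy}). For predicate symbols, it brings the two premises of each required inference to the same agent (Lemma~\ref{lem:meet}). The ground instances in $H$ may mix the symbols of all agents, which is harmless because no agent computes with them.

Two standing assumptions of~\cite{kim2016} were not needed, namely that each knowledge base is consistent and that adjacent agents share a predicate symbol. For a single agent, Theorem~\ref{thm:main} gives the refutation-completeness of order-sorted resolution in the setting of Section~\ref{sec:prelim}, so that result is obtained here as a special case. The assumption that no report fails is inherited from the procedure and, by Remark~(a), cannot be omitted.

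\end{document}
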